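\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}

\title{\textbf{Escape Times, Long-Run Weights, and Batch Size\\
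in Stochastic Gradient Descent:\\
An Eyring--Kramers Law for General Sampling Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a nonconvex loss, constant-step stochastic gradient descent (SGD) moves
between local minima on exponentially long time scales. Large-deviation theory
gives the logarithms of the transition rates. We determine the rates
themselves, up to a factor $1+o(1)$, in every dimension. The mini-batch noise
is bounded and nondegenerate, and it may be discrete, skewed, anisotropic and
state dependent. The transitions must pass through saddles of index one, as
they always do for a double well. We assume neither reversibility nor a known
invariant law, and optimal routes need not be unique or nondegenerate. The
result gives the mean and limit law of the escape time, the distribution of the
next minimum, and the weight of each minimum under every invariant law. It also
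settles how far the temperature $\tau=\eta/b$ summarizes step size and batch
size in this regime. At fixed $\tau$, barriers and routes do not depend on $b$,
but the rate along each route is multiplied by $e^{(b-1)\kappa}$, where
$\kappa$ is an explicit integral that can have either sign.
\end{abstract}

\section{Introduction}

Simulation optimization and statistical learning often lead to objectives with
several local minima. A user of SGD then needs to know how many samples it
takes to leave a minimum, which minimum comes next, and how a long run divides
its time among them. All three answers depend on how mini-batches are drawn.

Zantedeschi and Muthuraman~\cite{ZM} treat mini-batch noise as the product of a
sampling design. They identify its covariance and derive Gaussian fluctuations
around a nondegenerate optimum, in which step size $\eta$ and batch size $b$
enter through $\tau=\eta/b$ alone. They make no claim about an invariant law
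for the nonlinear recursion, and they list the link between noise geometry and
metastability as future work. This paper supplies that link at the level of
exact asymptotics.

\subsection{Motivation: The Sampling Cost of Leaving a Minimum}

For the diffusion $dX=-\nabla L(X)\,dt+\sqrt{2\tau}\,dB$, the Eyring--Kramers
law gives the rate of escape from a minimum $\ts$ over a saddle $z$:
\begin{equation}\label{eq:classical}
\frac{|\lambda_{\min}(\nabla^2L(z))|}{2\pi}
\sqrt{\frac{\det\nabla^2L(\ts)}{|\det\nabla^2L(z)|}}\;
e^{-(L(z)-L(\ts))/\tau}\,(1+o(1)).
\end{equation}
Formulas of this kind are often applied to SGD through a diffusion model. That
step is not justified. An escape is a large deviation, so even its exponent
depends on more than the noise covariance. Nor do the proofs of
\eqref{eq:classical} carry over, since they start from the Gibbs measure. SGD
is irreversible, its invariant laws are unknown, and on a finite dataset its
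transition kernel is atomic.

\subsection{Contributions and scope}

We analyze the recursion itself, with dimension and sampling design fixed and
$\eta\downarrow0$.

\medskip\noindent
\fbox{\parbox{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Main Results (informal).}\\[3pt]
\begin{tabular}{@{}l@{\quad}p{0.74\linewidth}@{}}
Theorem~\ref{thm:main} & The transition rate between two minima is asymptotic
to an explicit surface integral. These integrals determine escape times,
destinations and invariant weights.\\[2pt]
Corollary~\ref{cor:ek} & For nondegenerate routes the rate is an explicit
constant times $e^{-S_{ij}/\eta}$, where $S_{ij}$ is the barrier.\\[2pt]
Theorem~\ref{thm:batch} & At fixed temperature, batches of size $b$ multiply
the rate along a route by $e^{(b-1)\kappa}$.
\end{tabular}}}
\medskip

The proof computes the flow of successful escapes across a small sphere around
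the minimum. This requires the law of the iterate near the sphere at a
resolution finer than one step, although that law may be atomic. We obtain it
by running a second copy of SGD on the same data from a smooth, almost
invariant density. We also need the probability of completing the escape from
the sphere. We bound it above and below by explicit functions, defined in a
tube around all optimal routes at once.

\subsection{Organization}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setup} sets
up the model. Section~\ref{sec:geom} studies optimal routes and defines the
rates. Section~\ref{sec:rates} proves the main theorem, and
Section~\ref{sec:batch} applies it to batch size. Section~\ref{sec:disc}
concludes. Three rough estimates are proved in Appendix~\ref{app}.

\section{Literature Review and Positioning}\label{sec:lit}

Earlier results differ in the process they treat and in their precision; see
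Table~\ref{tab:pos}.

\paragraph{Diffusion models and temperature.}
Diffusion models of SGD \cite{MHB,LTE} suggest that $\eta/b$ is the relevant
parameter, in line with the linear scaling rule \cite{Goyal}. Escape times have
been derived within such models \cite{XSS}. The nonconvex approximation
theorems in \cite{LW} and \cite{CYBJ} concern logarithmic horizons and fixed
temperature, respectively. Recent stationary Gaussian approximations
\cite{WWN,Seo} describe typical fluctuations around one optimum.

\paragraph{Large deviations for SGD.}
Freidlin--Wentzell theory \cite{FW} has a discrete-time version \cite{Kifer}.
The closest results on SGD are those of Azizian, Iutzeler, Malick and
Mertikopoulos \cite{AIMM1,AIMM2}, who obtain invariant weights and hitting
times up to factors $e^{\varepsilon/\eta}$, on more general landscapes than
ours. The exponents below, and the use of spanning trees, come from this
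literature.

\paragraph{Sharp asymptotics.}
Formula \eqref{eq:classical} was proved in \cite{BEGK}. The irreversible
extensions \cite{LMS,LPM,LS,BLM} work with an explicit equilibrium of Gibbs
type. Without one, prefactors have been derived formally by Maier and Stein
\cite{MS} and by Bouchet and Reygner \cite{BR}. We know of no earlier proof of
a multidimensional Eyring--Kramers law for SGD with general state-dependent
noise.

\paragraph{Borrowed tools.}
Exponential approximations with transport equations for the amplitude are the
classical WKB method. For diffusions, regularity of the quasi-potential along
minimizers and expansions of the stationary density were studied in
\cite{DD,Day}. Approximating a crossing probability by a Gaussian distribution
function with a corrected argument goes back at least to \cite{ML}, and is
central in \cite{LPM,BLM}. Our variational inputs are standard facts of weak
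KAM theory.

\begin{table}[ht]
\centering\small
\caption{Positioning of the main theorem.}\label{tab:pos}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Work & Process & Invariant law & Precision\\
\midrule
\cite{ZM} & SGD near one optimum & not used & central limit scale\\
\cite{AIMM1,AIMM2} & SGD & unknown & logarithmic\\
\cite{BEGK,LMS,LPM,LS} & diffusion & Gibbs & $1+o(1)$\\
\cite{MS,BR} & diffusion & unknown & $1+o(1)$, formal\\
Theorem~\ref{thm:main} & SGD & unknown & $1+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup and Preliminaries}\label{sec:setup}

\subsection{Sampling design and regularity conditions}

A sampling design is the law of a random mini-batch $\omega$. It produces a
gradient estimate $g(x;\omega)\in\R^d$ with $\E g(x;\omega)=\nabla L(x)$ and
covariance $G(x)$. With $\omega_0,\omega_1,\dots$ independent copies of
$\omega$, SGD is
\[
\theta_{k+1}=\theta_k-\eta\,g(\theta_k;\omega_k).
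\]
Samples within a batch may be dependent, as in stratified sampling or sampling
without replacement. We write $Pf(x)=\E f(x-\eta g(x;\omega))$. Positive
constants $c,C$ do not depend on $\eta$, and all estimates are for small $\eta$.
The next three assumptions hold throughout.

\begin{assumption}[Smoothness]\label{a:smooth}
The map $x\mapsto g(x;\omega)$ is $C^\infty$. It and each of its derivatives
are bounded uniformly in $(x,\omega)$.
\end{assumption}

\begin{assumption}[Spread]\label{a:spread}
There is $c>0$ with $\PP(\ip{e}{g(x;\omega)}\ge c)\ge c$ for all $x$ and all
unit vectors $e$. In particular $G(x)\succ0$.
\end{assumption}

\begin{assumption}[Landscape]\label{a:land}
$L$ has finitely many critical points, all nondegenerate. As
$\|x\|\to\infty$, $L(x)\to\infty$ and $\liminf\|\nabla L(x)\|>0$.
\end{assumption}

Let $\ts_1,\dots,\ts_m$, $m\ge2$, be the local minima. Let $D_i$ be the basin
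of $\ts_i$ for $\dot x=-\nabla L(x)$, whose solutions we call \emph{flow
lines}. The local covariance $\Sigma_i\succ0$ solves the Lyapunov equation
\begin{equation}\label{eq:lyap}
\nabla^2L(\ts_i)\,\Sigma_i+\Sigma_i\nabla^2L(\ts_i)=G(\ts_i).
\end{equation}

\subsection{The quasi-potential}

Define the Hamiltonian of the design and its Legendre transform,
\[
\cH(x,p)=\E e^{-\ip{p}{g(x;\omega)}}-1,\qquad
\cL(x,\dot x)=\sup_p\{\ip p{\dot x}-\cH(x,p)\}.
\]
The function $\cH$ is smooth, $\cH_{pp}\succ0$, and
$ce^{c\|p\|}\le\cH+1\le e^{C\|p\|}$, so it is a Tonelli Hamiltonian. We have
$\cL\ge0$, with equality only when $\dot x=-\nabla L(x)$. The \emph{cost} of a
path is $\int\cL\,dt$. The quasi-potential $S(x,y)$ is the infimum of the cost
over paths from $x$ to $y$ of any duration. Put
\[
V_i=S(\ts_i,\cdot),\qquad W_j=S(\cdot,\ts_j),\qquad S_{ij}=S(\ts_i,\ts_j).
\]
Taylor expansion in $p$ gives $c_0,c_1>0$ such that
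\begin{gather}
\cH(x,c_0\nabla L)\le-c_1\|\nabla L\|^2,\qquad
\cL(x,\dot x)\ge c_0\ip{\nabla L}{\dot x}+c_1\|\nabla L\|^2,\label{eq:climb}\\
\cH(x,p)\le0\ \Longrightarrow\ \|p\|\le C\|\nabla L(x)\|.\label{eq:psmall}
\end{gather}
By \eqref{eq:climb}, the sets $\{V_i\le s\}$ are compact and shrink to $\ts_i$
as $s\downarrow0$. In particular $S_{ij}>0$ for $i\ne j$.

A Lipschitz function $\varphi$ is a \emph{subsolution} if
$\cH(x,\nabla\varphi)\le0$ almost everywhere. A curve is \emph{calibrated} for
$\varphi$ if its cost over every time interval equals the increment of
$\varphi$.

\begin{lemma}[Standard variational facts \cite{CS,FS,FM}]\label{lem:kam}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $S(x,y)$ is the supremum of $\varphi(y)-\varphi(x)$ over subsolutions.
The functions $V_i$ and $-W_j$ are subsolutions.
\item $V_i$ and $W_j$ are locally semiconcave, with linear modulus, away from
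$\ts_i$ and $\ts_j$ respectively.
\item A curve calibrated for $\varphi$ is the projection of a solution of
\begin{equation}\label{eq:ham}
\dot x=\cH_p(x,p),\qquad\dot p=-\cH_x(x,p),\qquad\cH(x,p)=0,
\end{equation}
and $p=\nabla\varphi(x)$ at each of its points where $\varphi$ is
differentiable.
\item Every point starts a curve on $[0,\infty)$ calibrated for $-W_j$, and
ends a curve on $(-\infty,0]$ calibrated for $V_i$.
\end{enumerate}
\end{lemma}

By (i), $S$ depends only on the set $\{\cH\le0\}$. It is therefore the usual
quasi-potential built from the cumulant generating function $\log(1+\cH)$.

\subsection{Gates and direct pairs}

\begin{definition}\label{def:direct}
A saddle of index one is a \emph{gate to $\ts_j$} if one branch of its unstable
manifold converges to $\ts_j$ and the other converges to a different local
minimum. For $i\ne j$, let $\cK_{ij}=\{V_i+W_j=S_{ij}\}$ be the compact set on
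which $V_i+W_j$ is minimal. The pair $(i,j)$ is \emph{direct} if every critical
point in $\cK_{ij}$, other than $\ts_i$ and $\ts_j$, is a gate to $\ts_j$.
\end{definition}

\begin{remark}[Verifiability]\label{rem:direct}
Directness is a condition at finitely many points. If $L$ has two minima and
one further critical point, both pairs are direct for every design. Indeed, the
two components of the sublevel sets must merge at that point, which makes it a
gate to both minima. If $d=1$, adjacent minima always form direct pairs,
because $\cK_{ij}$ is the interval between them.
\end{remark}

\section{Geometry of Optimal Routes}\label{sec:geom}

Fix a direct pair $(i,j)$ and write $V=V_i$, $W=W_j$. The uphill part of the
optimal set is $M=\cK_{ij}\cap\{V>0,\,W>0\}$. Where $W$ is smooth, put
$F(x)=\cH_p(x,-\nabla W(x))$. In this section and the next, ``gate'' means a
gate to $\ts_j$.

\subsection{Regularity along the routes}

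In general $W$ is only Lipschitz. We show that it is smooth wherever the proof
needs it.

\begin{proposition}[Regularity]\label{prop:geom}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Near $\ts_i$, $V$ is smooth, $\nabla^2V(\ts_i)=\Sigma_i^{-1}$, and
$\ts_i$ is a hyperbolic source of the field $\cH_p(x,\nabla V)$.
\item Near each gate $z$ there is a smooth $u$ with $u(z)=0$, $\nabla u\ne0$
and $\cH(x,-u\nabla u)=0$, such that $W=u^2/2$ on $\{u\le0\}$ and
$\{u>0\}\subset D_j$. The field $\cH_p(x,-u\nabla u)$ has a hyperbolic sink at
$z$.
\item Every point of $\cK_{ij}\cap\{W=0\}$ is a gate or lies in $D_j$.
\item There is an open set $U\supset M$ on which $W$ is smooth, $W>0$ and
$\nabla W\ne0$. Forward $F$-orbits from $U$ stay in $U$ and converge to gates.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with two observations. First, the set $\{p=0\}$ is invariant for
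\eqref{eq:ham} and carries the flow lines. So a forward curve calibrated for
$-W$ is either a flow line with $W$ constant, or has $p\ne0$ throughout. In the
second case $W$ is strictly decreasing along it, hence positive. Also $W=0$ on
$D_j$. On $D_k$ with $k\ne j$ we have $W>0$, since otherwise a flow line would
give $S_{kj}=0$.

Second, at a critical point $z$ with Hessian $H$, the linearization of
\eqref{eq:ham} is
\[
\dot x=-Hx+G(z)p,\qquad \dot p=Hp,
\]
which is hyperbolic. The local stable and unstable manifolds of $(z,0)$ are
smooth and Lagrangian, and lie in $\{\cH=0\}$. By \eqref{eq:psmall}, they
contain every solution of \eqref{eq:ham} whose projection stays close to $z$ in
forward, respectively backward, time.

\textbf{Step 1 (the minimum).}
By \eqref{eq:lyap}, the unstable subspace at $\ts_i$ is $\{x=\Sigma_ip\}$. The
local unstable manifold is thus the graph of a smooth gradient. A backward
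calibrated curve from a point $x$ near $\ts_i$ stays in $\{V\le V(x)\}$, so it
lifts to this graph. Hence $\nabla V$ agrees with the graph almost everywhere,
which proves (a).

\textbf{Step 2 (a gate).}
Let $He=-\lambda_ze$ with $\lambda_z>0$ and $\|e\|=1$. The stable subspace is
\[
\Bigl\{p=-\frac{2\lambda_z}{e^\top G(z)e}\ip ex\,e\Bigr\}.
\]
So the local stable manifold is a graph $p=-\nabla w(x)$, where $w(z)=0$ and
$e^\top\nabla^2w(z)e>0$. It contains $\{p=0\}$ over the stable hypersurface of
$z$ for the gradient flow. Thus $w$ and $\nabla w$ vanish on that hypersurface,
and Taylor's formula gives $w=u^2/2$ with $u$ smooth and $\nabla u\ne0$. Flow
lines from the two sides of $\{u=0\}$ follow the two unstable branches. Choose
the sign of $u$ so that, on a small closed ball $B$ around $z$, we have
$\{u>0\}\subset D_j$ and $\{u<0\}\subset D_k$ for some $k\ne j$.

Let $x$ be close to $z$ with $u(x)<0$. Then $W(x)<S_{kj}$, so a calibrated curve
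from $x$ is not a flow line. It has $W>0$, and hence $u<0$ while it is in $B$.
Suppose that, for a sequence $x_n\to z$, such curves first reach $\partial B$
at points $y_n\to y$. Then $W(y)=0$, so $u(y)=0$ and $L(y)>L(z)$. This
contradicts $c_0(L(y_n)-L(x_n))\le W(x_n)\to0$. So curves from points close to
$z$ stay in $B$ and lift to the stable manifold. Their cost is $w(x)$, which
proves (b).

\textbf{Step 3 (the downhill part).}
Let $V(y)=S_{ij}$ and $W(y)=0$. If $y$ is critical, directness gives (c).
Otherwise $W=0$ and $V=S_{ij}$ along the forward flow line from $y$, so this
line is calibrated for $V$. Join it to a backward calibrated curve ending at
$y$. The joined curve solves \eqref{eq:ham} and has $p=0$ on its forward half,
so it is a flow line. It lies in $\cK_{ij}$ and emanates from a critical point,
which must be a gate. Since $W(y)=0$, the point $y$ lies on the branch in $D_j$.

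\textbf{Step 4 (the uphill part).}
Let $x\in M$. The semiconcave functions $V$ and $W$ have a sum that is minimal
at $x$, so both are differentiable there. The forward calibrated curve $\gamma$
from $x$ is therefore unique, and it stays in $\cK_{ij}$. By \eqref{eq:climb},
$\int_0^\infty\|\nabla L(\gamma_t)\|^2dt<\infty$. Since $\gamma$ has bounded
speed, it converges to a critical point in $\cK_{ij}$, at which $W<S_{ij}$. By
directness $W=0$ there. Thus $p\ne0$ along $\gamma$, and $\gamma$ stays in $M$.
The stable manifold of $(\ts_j,0)$ lies in $\{p=0\}$, so the limit is a gate.

Choose $T$ with $\gamma_T$ in the neighborhood from (b). For $t\in[0,T]$, let
$\Lambda_t$ be the image of the graph of $-\nabla W$ near $\gamma_T$ under the
Hamiltonian flow for time $t-T$. Call $t$ \emph{regular} if the tangent plane
of $\Lambda_t$ at $(\gamma_t,p_t)$ projects onto the $x$-space. The regular
times form a relatively open set containing $T$.

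Let $t$ be regular. As $y\to\gamma_t$, the initial data of calibrated curves
from $y$ converge to $(\gamma_t,p_t)$, by compactness and uniqueness. After
time $T-t$ these curves lie on $\Lambda_T$, so their initial data lie on
$\Lambda_t$, which is locally a smooth graph. Hence $W$ is smooth near
$\gamma_t$. Semiconcavity of $W$ gives $\nabla^2W(\gamma_t)\preceq CI$. Since
$W\ge S_{ij}-V$ with equality at $\gamma_t$, semiconcavity of $V$ gives
$\nabla^2W(\gamma_t)\succeq-CI$. The constant is uniform on $[0,T]$. So the
tangent planes at regular times are graphs of bounded slope, and the set of
regular times is closed. Every time is therefore regular.

Let $U$ consist of the points with $W>0$ whose forward $F$-orbit stays in the
open set where $W$ is smooth and converges to a gate. We have shown that
$M\subset U$. By (b) and continuity of the flow, $U$ is open. These orbits are
calibrated and $W$ is not constant on them, so $\nabla W\ne0$ and $W>0$ along
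them. This proves (d).
\end{proof}

\subsection{Amplitudes and the rate}

For $x$ near $\ts_i$, follow \eqref{eq:ham} backward from $(x,\nabla V(x))$ and
set
\begin{equation}\label{eq:rho}
\rho(x)=(\det\Sigma_i)^{-1/2}\exp\Bigl(-\int_{-\infty}^0
\bigl[\Tr\cH_{xp}+\tfrac12\Tr(\cH_{pp}\nabla^2V)\bigr]dt\Bigr).
\end{equation}
At $\ts_i$ the integrand equals
$-\Tr\nabla^2L+\frac12\Tr(G\Sigma_i^{-1})$, which is zero by \eqref{eq:lyap}.
The backward flow converges exponentially with all its derivatives, so $\rho$
is smooth and positive. For $x\in U$, follow \eqref{eq:ham} forward from
$(x,-\nabla W(x))$ and set
\begin{equation}\label{eq:a}
a(x)=\lim_{T\to\infty}\frac1{\sqrt{2W(x_T)}}
\exp\Bigl(-\tfrac12\int_0^T\Tr(\cH_{pp}\nabla^2W)\,dt\Bigr).
\end{equation}
Lemma~\ref{lem:barrier} shows that this limit exists and is smooth and
positive.

For small $v>0$, the level set $\Pi=\{V=v\}$ is a smooth sphere, with outer
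unit normal $\nu$ and area element $dA$. Each point of $M\cap\Pi$ lies on one
solution of \eqref{eq:ham} running from $\ts_i$ to a gate. We call these
solutions \emph{routes}. There is at least one, because every path from
$\ts_i$ to $\ts_j$ crosses $\Pi$. On $M\cap\Pi$ we have $\nabla V=-\nabla W$,
so $\ip F{\nabla V}=\cL(x,F)>0$. Let $\Pi_\delta=\Pi\cap\{V+W<S_{ij}+\delta\}$,
with $\delta$ so small that its closure lies in $U\cap\{\ip F\nu>0\}$.

\begin{definition}[Transition rate]
\begin{equation}\label{eq:rate}
\Gamma_{ij}(\eta)=\frac{1}{2\pi\,(2\pi\eta)^{(d-1)/2}}
\int_{\Pi_\delta}\rho\,a\,\ip F\nu\,e^{-(V+W)/\eta}\,dA .
\end{equation}
For $d=1$ the integral is a finite sum.
\end{definition}

Since $V+W$ is smooth on $\Pi_\delta$ with minimum $S_{ij}$,
\begin{equation}\label{eq:ratebounds}
c\,e^{-S_{ij}/\eta}\le\Gamma_{ij}\le C\eta^{-(d-1)/2}e^{-S_{ij}/\eta}.
\end{equation}
In particular, decreasing $\delta$ changes $\Gamma_{ij}$ only by a factor
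$1+o(1)$.

\section{Sharp Rates: Escape Times, Destinations, and the Invariant Law}
\label{sec:rates}

\subsection{The Eyring--Kramers law}

Call $\cC_k=\{V_k\le v/2\}$ the \emph{core} of $\ts_k$. For
$\theta_0\in\cC_i$, let $\sigma$ be the first iteration at which SGD is in
another core, and let $J$ be the index of that core. A \emph{minimal $i$-tree}
is a spanning tree on $\{1,\dots,m\}$, directed toward $i$, that minimizes the
sum of $S_{kl}$ over its edges $(k,l)$.

\begin{theorem}[Eyring--Kramers law for SGD]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:land} hold, fix $v>0$ sufficiently
small, and let $\eta\downarrow0$. Parts (a) and (b) hold uniformly in
$\theta_0\in\cC_i$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Rates.} If $(i,j)$ is direct, then $\E\sigma<\infty$ and
\[
\frac{\PP(J=j)}{\eta\,\E\sigma}=(1+o(1))\,\Gamma_{ij}.
\]
\item \emph{Escape.} Suppose $(i,j)$ is direct for every $j\ne i$ that
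minimizes $S_{ij}$, and let $\Gamma_i$ be the sum of these $\Gamma_{ij}$. Then
\[
\eta\Gamma_i\,\E\sigma\to1,\qquad
\eta\Gamma_i\,\sigma\Rightarrow\mathrm{Exp}(1),
\]
and $\PP(J=j)=(1+o(1))\Gamma_{ij}/\Gamma_i$ for every direct pair $(i,j)$.
\item \emph{Invariant weights.} Suppose every edge of every minimal tree is
direct. Let $w_i$ be the sum of $\prod_{(k,l)\in T}\Gamma_{kl}$ over minimal
$i$-trees $T$. Every invariant probability measure $\mu_\eta$ of SGD satisfies
\[
\mu_\eta(\cC_i)=(1+o(1))\,\frac{w_i}{w_1+\dots+w_m},\qquad i=1,\dots,m.
\]
\end{enumerate}
\end{theorem}

All errors are relative, also for destinations and weights that are
exponentially small. The proof occupies the rest of this section. We first
record the classical form of the rate.

\begin{corollary}[Nondegenerate routes]\label{cor:ek}
Let $(i,j)$ be direct, and suppose $\nabla^2(V+W)$ has rank $d-1$ at every
point of $M\cap\Pi$. Then there are finitely many routes, and
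\[
\Gamma_{ij}=(1+o(1))\,\frac{e^{-S_{ij}/\eta}}{2\pi}\sum_{x\in M\cap\Pi}
\frac{\rho(x)\,a(x)\,\|F(x)\|}{\sqrt{\det'\nabla^2(V+W)(x)}},
\]
where $\det'$ is the product of the nonzero eigenvalues.
\end{corollary}

\begin{proof}
The gradient of $V+W$ vanishes along a route, so $F$ spans the kernel of the
Hessian. The restriction of the Hessian to the tangent space of $\Pi$ is
positive definite, with determinant
$\det'\nabla^2(V+W)\cdot\ip F\nu^2/\|F\|^2$. Apply Laplace's method to
\eqref{eq:rate}.
\end{proof}

\subsection{Local equilibrium}

Near $\ts_i$, put $\pi_\eta=(2\pi\eta)^{-d/2}\rho\,e^{-V/\eta}$. Let $B_r$ be
the ball of radius $r$ around $\ts_i$, and let $n=\lceil\eta^{-3/2}\rceil$.

\begin{lemma}[Local equilibrium below the step scale]\label{lem:local}
For small $r$ there is $c_2>0$ with the following property. For every
$\theta_0\in B_r$, SGD can be coupled with a random point $Y$ so that:
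\begin{enumerate}[label=(\roman*),nosep]
\item outside an event of probability at most $e^{-c_2/\eta}$, we have
$\theta_0,\dots,\theta_n\in B_{2r}$ and $\|\theta_n-Y\|\le\eta^3$;
\item up to a signed measure of total variation at most $e^{-c_2/\eta}$, $Y$
has density $(1+o(1))\pi_\eta\one_{B_{2r}}$, with a uniform $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run a second copy $\theta'_k$ on the same mini-batches, started independently
from the density proportional to $\pi_\eta\one_{B_r}$. Set $Y=\theta_n'$. By
Laplace's method, $\int_{B_r}\pi_\eta\to1$.

\textbf{Step 1 (synchronization).}
Split time into blocks of $\lceil1/\eta\rceil$ steps and fix
$\varepsilon\ll r$. By the Azuma and Gr\"onwall inequalities, outside an event
of probability $e^{-c/\eta}$, each copy stays within $\varepsilon$ of a flow
line on every block. The flow contracts small balls, so both copies stay in
$B_{2r}$. Next,
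\[
\theta_{k+1}-\theta'_{k+1}=(I-\eta A_k)(\theta_k-\theta'_k),\qquad
A_k=\int_0^1\nabla g\bigl(\theta_k'+s(\theta_k-\theta_k');\omega_k\bigr)\,ds .
\]
The $A_k$ are bounded, and their conditional means are within $Cr$ of
$H=\nabla^2L(\ts_i)$. Outside another event of probability $e^{-c/\eta}$, all
partial sums of $\eta(A_k-H)$ within a block are therefore $O(r)$. Summation by
parts and Gr\"onwall's inequality show that the product of the $I-\eta A_k$
over a block is $e^{-H}+O(r+\eta)$. For small $r$ this is a strict contraction.
The number of blocks is of order $\eta^{-1/2}$, which proves (i).

\textbf{Step 2 (almost invariance).}
Each map $x\mapsto y=x-\eta g(x;\omega)$ is a diffeomorphism. Its inverse is
$x=y+\eta g+\eta^2(\nabla g)g+O(\eta^3)$, with $g$ evaluated at $y$. Put
$p=\nabla V(y)$. By a change of variables, one step multiplies the density
$\pi_\eta\one_{B_{3r}}$ at $y\in B_{2r}$ by
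\[
\E\Bigl[e^{-\ip pg}\Bigl(1+\eta\bigl\{\ip{\nabla\log\rho}g+\operatorname{div}g
-\ip p{(\nabla g)g}-\tfrac12g^\top\nabla^2V\,g\bigr\}\Bigr)\Bigr]+O(\eta^2).
\]
This equals
\[
1+\cH-\eta\bigl\{\ip{\cH_p}{\nabla\log\rho}+\Tr\cH_{xp}
+\tfrac12\Tr(\cH_{pp}\nabla^2V)\bigr\}+O(\eta^2),
\]
which is $1+O(\eta^2)$ by $\cH(y,\nabla V)=0$ and \eqref{eq:rho}. Passing
between the truncations to $B_r$, $B_{2r}$ and $B_{3r}$ changes the mass by at
most $e^{-c/\eta}$ per step. Iterating $n$ times proves (ii), since
$n\eta^2\to0$.
\end{proof}

Fix such an $r$, and fix $s_0>0$ with $\{V\le s_0\}\subset B_r$. From now on
$v<\min(c_2/3,\,s_0/6)$. We also take $v$ so small that each core lies in its
own basin, the other cores miss $B_{3r}$, and $\cC_k$ misses $\cK_{ij}$ for
$k\ne i,j$.

\subsection{The probability of completing an escape}

Give each gate $z$ a small open neighborhood $N_z$, away from the cores, that
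is forward invariant for $\cH_p(x,-u\nabla u)$. On
$\widehat U=U\cup\bigcup_zN_z$, define $u$ by
Proposition~\ref{prop:geom}(b) on each $N_z$ and by $u=-\sqrt{2W}$ on $U$. On
$\widehat U$ we write $F=\cH_p(x,-u\nabla u)$, which agrees with the earlier
definition on $U$. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}[Upper and lower barriers]\label{lem:barrier}
There is a smooth $u_1$ on $\widehat U$ with the following property. For every
compact $E\subset\widehat U$ there is $A>0$ such that
\[
q^\pm=\Phi\Bigl(\frac{u+\eta u_1\pm A\eta^2}{\sqrt\eta}\Bigr)
\quad\text{satisfy}\quad Pq^+\le q^+\ \text{ and }\ Pq^-\ge q^-\ \text{ on }E.
\]
Moreover $a=e^{-uu_1}/|u|$ on $U$. Locally uniformly on $U$,
\begin{equation}\label{eq:mills}
q^\pm=(1+o(1))\sqrt{\eta/2\pi}\;a\,e^{-W/\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_\eta=u+\eta u_1\pm A\eta^2$, with $u_1$ to be chosen, and let
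$Z=-\ip{\nabla u}g$. The scaled increment
\[
Z_\eta:=\frac{u_\eta(x-\eta g)-u_\eta(x)}\eta
=Z+\eta\bigl(\tfrac12g^\top\nabla^2u\,g-\ip{\nabla u_1}g\bigr)+O(\eta^2)
\]
is bounded and does not depend on $A$. We have the exact identity
\begin{equation}\label{eq:exact}
Pq^\pm-q^\pm=\sqrt\eta\;\Phi'\Bigl(\frac{u_\eta}{\sqrt\eta}\Bigr)\,
\E\int_0^{Z_\eta}e^{-u_\eta t-\eta t^2/2}\,dt .
\end{equation}
At $\eta=0$ the expectation is $-\cH(x,-u\nabla u)/u=0$. By continuity it also
vanishes where $u=0$. Define the smooth functions
\[
\lambda=\E\int_0^Zte^{-ut}dt,\qquad
\zeta=\tfrac12\E\bigl[e^{-uZ}g^\top\nabla^2u\,g\bigr]
-\tfrac12\E\int_0^Zt^2e^{-ut}dt .
\]
Since $F=-\E[ge^{-uZ}]$, the expectation in \eqref{eq:exact} equals
\[
\eta\bigl(\ip F{\nabla u_1}-\lambda u_1+\zeta\bigr)\mp A\lambda\eta^2+O(\eta^2),
\]
where the last constant is independent of $A$ once $A\eta\le1$.

The integral defining $\lambda$ is positive for either sign of $Z$. Since
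$\nabla u\ne0$, Assumption~\ref{a:spread} gives $\lambda>0$ on all of
$\widehat U$. Along the $F$-orbit $x_t$ from $x$, set
\[
u_1(x)=\int_0^\infty\exp\Bigl(-\int_0^t\lambda(x_s)\,ds\Bigr)\zeta(x_t)\,dt .
\]
Orbits converge to hyperbolic sinks, so $u_1$ is smooth. It solves
$\ip F{\nabla u_1}=\lambda u_1-\zeta$. The term of order $\eta$ thus vanishes,
and a large $A$ gives the two inequalities.

Integration by parts in $t$ gives
\[
u\lambda=-\ip F{\nabla u},\qquad
u\zeta=\tfrac12\Tr(\cH_{pp}\nabla^2W)-\lambda\qquad\text{on }U.
\]
Hence $\tilde a=e^{-uu_1}/|u|$ satisfies
$\ip F{\nabla\log\tilde a}=u\zeta+\lambda=\frac12\Tr(\cH_{pp}\nabla^2W)$. Also
$\tilde a\sqrt{2W}\to1$ at a gate. So $\tilde a$ is the limit \eqref{eq:a}.
Finally, \eqref{eq:mills} is the Gaussian tail asymptotic.
\end{proof}

Let $q(x)$ be the probability that the first core visited from $x$ is $\cC_j$.
Lemma~\ref{lem:exp} with $\varphi=-W$ gives, for each $\varepsilon>0$,
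\begin{equation}\label{eq:rough}
q\le e^{(\varepsilon-W)/\eta}\qquad\text{on compact sets.}
\end{equation}

\begin{lemma}[Sharp completion probability]\label{lem:comm}
For small $\delta>0$, uniformly over $x$ with $|V(x)-v|\le v/4$,
\[
q(x)=(1+o(1))\sqrt{\eta/2\pi}\;a\,e^{-W/\eta}\,\one_{\{V+W<S_{ij}+\delta\}}
+O\bigl(e^{(V(x)-S_{ij}-\delta/2)/\eta}\bigr).
\]
\end{lemma}

\begin{proof}
If $V+W\ge S_{ij}+\delta$ at $x$, this follows from \eqref{eq:rough}. Otherwise
$x$ lies in the tube
\[
\cO=\{V>v/2,\ W>0,\ V+W<S_{ij}+\delta\}\ \cup\
\bigcup_z\{y\in N_z:0\le u<\delta,\ V<S_{ij}+\delta\}.
\]
By Proposition~\ref{prop:geom}(c), as $\delta\downarrow0$ the compact sets
$\overline\cO$ decrease to a set consisting of gates and points of $M$. Fix
$\delta\le v/4$ so small that $\overline\cO$ lies in $\widehat U$ and $\cO$
misses all cores. Apply Lemma~\ref{lem:barrier} with $E=\overline\cO$.

The exit time $\varsigma$ from $\cO$ is finite by Lemma~\ref{lem:hit}. Steps
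have length $O(\eta)$, so the exit point $y=\theta_\varsigma$ satisfies at least
one of the following:
\begin{enumerate}[label=(\arabic*),nosep]
\item $V(y)\le v/2$;
\item $V(y)+W(y)\ge S_{ij}+\delta$;
\item $y\in N_z$ for some gate $z$, and $u(y)\ge\delta$.
\end{enumerate}
Take $\varepsilon=\delta/4$. By \eqref{eq:rough} and the Gaussian tail bound,
$q(y)$ and $q^\pm(y)$ are at most $e^{(\varepsilon-W(y))/\eta}$. In case (1),
$W(y)\ge S_{ij}-v/2\ge S_{ij}-V(x)+\delta$. In case (2),
Lemma~\ref{lem:exp} with $\varphi=V$ gives
\[
\E_x\bigl[e^{(\varepsilon-W(y))/\eta};(2)\bigr]
\le e^{(\varepsilon-S_{ij}-\delta)/\eta}\,\E_xe^{V(y)/\eta}
\le e^{(V(x)-S_{ij}-\delta/2)/\eta}=:R.
\]
So cases (1) and (2) contribute $O(R)$ to the expectations of $q(y)$ and
$q^\pm(y)$. In case (3), $q^\pm(y)=1-o(1)$. Also $y$ then lies in a fixed
compact subset of $D_j$. SGD follows flow lines over bounded times with
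probability tending to one, so $q(y)=1-o(1)$.

Let $\alpha$ be the probability of case (3). Optional stopping gives
\[
q(x)=(1+o(1))\alpha+O(R),\qquad
q^+(x)\ge(1-o(1))\alpha,\qquad q^-(x)\le\alpha+O(R).
\]
Now use \eqref{eq:mills}.
\end{proof}

\subsection{The flux across the sphere}

Let $\chi=\one_{\{V>v\}}$ and $f=\chi q$. Then $f=0$ on $\cC_i$, and
$f(\theta_\sigma)=\one_{\{J=j\}}$. Off the cores $Pq=q$. So at every point
outside $\bigcup_{k\ne i}\cC_k$,
\[
Pf(x)-f(x)=h(x):=\E\bigl[(\chi(x-\eta g)-\chi(x))\,q(x-\eta g)\bigr].
\]
The function $h$ vanishes outside a layer of width $O(\eta)$ around $\Pi$. By
\eqref{eq:rough} and $W\ge S_{ij}-V$,
\begin{equation}\label{eq:hsup}
\|h\|_\infty\le e^{(2v-S_{ij})/\eta}.
\end{equation}
Neither \eqref{eq:rough} nor \eqref{eq:hsup} uses directness.

\begin{lemma}[Flux]\label{lem:flux}
Uniformly in $x\in B_r$,
$\ \E_x[h(\theta_n);\sigma>n]=(1+o(1))\,\eta\Gamma_{ij}$.
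\end{lemma}

\begin{proof}
Use the coupling of Lemma~\ref{lem:local}. The exceptional event and the
exceptional measure contribute $O(e^{(2v-c_2-S_{ij})/\eta})$, which is
$o(\eta\Gamma_{ij})$ by \eqref{eq:ratebounds}.

In the layer, write $Y=y+\eta t\,\nu(y)$ with $y\in\Pi$ and $|t|\le C$. The
volume element is $(1+O(\eta))\,\eta\,dt\,dA(y)$. By Lemma~\ref{lem:comm},
points with $(V+W)(y)>S_{ij}+\sqrt\eta$ contribute
$O(\eta^{-d}e^{-(S_{ij}+\sqrt\eta)/\eta})$, and so does the error term of that
lemma. Both are negligible.

The remaining points $y$ approach $M$, so $\nabla V+\nabla W=o(1)$ there. Let
$g=g(y;\omega)$ for a fresh batch $\omega$. Since
$\|\theta_n-Y\|\le\eta^3$,
\[
\pi_\eta(Y)\,q\bigl(\theta_n-\eta g(\theta_n;\omega)\bigr)
=\frac{1+o(1)}{2\pi(2\pi\eta)^{(d-1)/2}}\,
\bigl(\rho\,a\,e^{-(V+W)/\eta}\bigr)(y)\;e^{\ip{\nabla W(y)}g}.
\]
The right side does not depend on $t$, because
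$e^{-t\ip\nu{\nabla V+\nabla W}}=1+o(1)$. The difference of indicators in
$h(\theta_n)$ equals $\one_{\{t>\ip g\nu\}}-\one_{\{t>0\}}$, unless $t$ is
within $C\eta$ of $0$ or of $\ip g\nu$. Integration in $t$ therefore gives
$-\ip g\nu+o(1)$. Averaging over $\omega$ gives
\[
\E\bigl[-\ip g\nu\,e^{\ip{\nabla W}g}\bigr]+o(1)=\ip F\nu+o(1).
\]
Since $\ip F\nu\ge c$ on $\Pi_\delta$, integration in $y$ yields
$(1+o(1))\eta\Gamma_{ij}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1 (rates).}
For $\theta_0\in\cC_i$ and $k<\infty$, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\E f(\theta_{k\wedge\sigma})=\sum_{l<k}\E[h(\theta_l);\sigma>l].
\end{equation}
For $l\ge n$, condition on the past at time $l-n$. Use Lemma~\ref{lem:flux} if
$V(\theta_{l-n})\le s_0$. Bound all other terms by \eqref{eq:hsup}. By
Lemma~\ref{lem:occ}, their expected number is at most
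$n+C\eta^{-2}+e^{-s_0/(2\eta)}\E(k\wedge\sigma)$. As $3v<s_0/2$, we obtain,
uniformly in $k$,
\begin{equation}\label{eq:master}
\E f(\theta_{k\wedge\sigma})
=\eta\Gamma_{ij}\bigl[(1+o(1))\,\E(k\wedge\sigma)+O(e^{3v/\eta})\bigr].
\end{equation}
Since $f\le1$, it follows that $\E\sigma<\infty$. Let $k\to\infty$ and use
$\E\sigma\ge e^{s_0/(2\eta)}$ from Lemma~\ref{lem:occ}. This proves (a). For
any other $j'\ne i$, direct or not, \eqref{eq:hsup} and \eqref{eq:dynkin} give
\begin{equation}\label{eq:other}
\PP(J=j')\le e^{(2v-S_{ij'})/\eta}\,\E\sigma .
\end{equation}

\textbf{Step 2 (escape).}
Part (a) bounds $\E\sigma$ by $(1+o(1))/(\eta\Gamma_i)$. For small $v$,
\eqref{eq:other} then shows that destinations with nonminimal $S_{ij}$ have
probability $o(1)$. Summing (a) over the others gives
$\eta\Gamma_i\E\sigma\to1$, and hence the formula for $\PP(J=j)$.

Fix $s>0$ and put $\beta=s\eta\Gamma_i$. Average \eqref{eq:master} over an
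independent $k$ with $\PP(k>l)=(1-\beta)^l$, and sum over the minimizing $j$.
By Lemma~\ref{lem:occ},
\[
\E[f(\theta_k);\sigma>k]\le\beta\sum_l\PP(\sigma>l,\,V(\theta_l)>v)=o(1).
\]
Let $\psi=\E(1-\beta)^\sigma$. Then $\PP(\sigma\le k)=\psi+o(1)$ and
$\E(k\wedge\sigma)=(1-\psi)/\beta$. So $\psi=(1-\psi)/s+o(1)$, that is,
$\psi\to1/(1+s)$. Since $\beta\to0$, this proves the exponential limit.

\textbf{Step 3 (invariant weights).}
Run a two-sided stationary chain with marginal $\mu_\eta$. By
Lemma~\ref{lem:hit} and stationarity, it visits the cores infinitely often in
both time directions. Label each time by the last core visited. Every minimum
has an outgoing direct edge, so all label durations have finite mean.

Let $m_k$ be the probability of label $k$, and let $\phi_k$ be the probability
of a switch into label $k$ at a given step. Let $\PP^k$ be the law of SGD
started at such a switch, or anywhere in $\cC_k$ if $\phi_k=0$. Decomposing by
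the time of the last switch gives $m_k=\phi_k\E^k\sigma$. It also shows that a
switch from $k$ to $l$ has probability $\phi_k\PP^k(J=l)=m_kr_{kl}$, where
\[
r_{kl}=\PP^k(J=l)/\E^k\sigma .
\]
Switches into and out of a label are equally likely. So $(m_k)$ is stationary
for the jump rates $r_{kl}$.

By (a), $r_{kl}=(1+o(1))\eta\Gamma_{kl}>0$ on the edges of minimal trees, so
these rates are irreducible. The Markov chain tree theorem
\cite[Ch.~6]{FW} says that $m_i$ is proportional to
$\sum_T\prod_{(k,l)\in T}r_{kl}$, summed over all spanning trees directed
toward $i$. For small $v$, nonminimal trees are negligible by \eqref{eq:other}
and \eqref{eq:ratebounds}. Hence $m_i=(1+o(1))w_i/\sum_kw_k$. Finally, every
visit to $\cC_i$ has label $i$, and Lemma~\ref{lem:occ} with $s=v/2$ gives
$\mu_\eta(\cC_i)=(1-o(1))m_i$.
\end{proof}

\section{Batch Size at Fixed Temperature}\label{sec:batch}

Now let $g$ be a single-sample gradient, and let $\cH,S,V,W,\Gamma_{ij}$ refer
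to it. A superscript $(b)$ refers to the average of $b$ independent samples,
which again satisfies our assumptions. For $x\in\Pi_\delta$, let $(x_t,p_t)$ be
the orbit used in \eqref{eq:rho} for $t<0$ and in \eqref{eq:a} for $t>0$.
Define the continuous function
\begin{equation}\label{eq:kappa}
\kappa(x)=\frac12\int_{-\infty}^{\infty}\ip{\dot x_t}{\dot p_t}\,dt .
\end{equation}

\begin{theorem}[Correction to the temperature law]\label{thm:batch}
For every $b\ge1$, $S^{(b)}=bS$. The direct pairs and the paths of their routes
do not depend on $b$. For a direct pair and step size $\eta=b\tau$,
\[
\Gamma^{(b)}_{ij}(b\tau)=\frac1{2\pi(2\pi\tau)^{(d-1)/2}}
\int_{\Pi_\delta}e^{(b-1)\kappa}\,\rho\,a\,\ip F\nu\,e^{-(V+W)/\tau}\,dA .
\]
If there is a single route, degenerate or not, and $\kappa_{ij}$ is the value
of \eqref{eq:kappa} on it, then
\[
\Gamma_{ij}^{(b)}(b\tau)\big/\Gamma_{ij}(\tau)\ \longrightarrow\
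e^{(b-1)\kappa_{ij}}\qquad(\tau\downarrow0).
\]
\end{theorem}

\begin{proof}
We have $1+\cH^{(b)}(x,bp)=(1+\cH(x,p))^b$. By Lemma~\ref{lem:kam}(i),
$S^{(b)}=bS$, so we may use the same sphere $\Pi$. At corresponding points of
zero energy, $\cH_p^{(b)}=\cH_p=\dot x$ and
\[
b\,\cH^{(b)}_{pp}=\cH_{pp}+(b-1)\dot x\dot x^\top,\qquad
\Tr\cH^{(b)}_{xp}=\Tr\cH_{xp}-(b-1)\ip{\dot x}{\dot p}.
\]
On the backward orbit $\dot p=\nabla^2V\dot x$, and on the forward orbit
$\dot p=-\nabla^2W\dot x$. Also $\Sigma_i^{(b)}=\Sigma_i/b$. Substitution in
\eqref{eq:rho} and \eqref{eq:a} gives
\[
\rho^{(b)}=b^{d/2}\rho\;e^{\frac{b-1}2\int_{-\infty}^0\ip{\dot x}{\dot p}dt},
\qquad
a^{(b)}=b^{-1/2}a\;e^{\frac{b-1}2\int_0^\infty\ip{\dot x}{\dot p}dt}.
\]
The powers of $b$ cancel against $(b\tau)^{-(d-1)/2}$ in \eqref{eq:rate}. With
a single route, the integral concentrates at one point as $\tau\downarrow0$.
\end{proof}

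In a simple class of models, the sign of $\kappa$ can be read from the
covariance.

\begin{proposition}[Scale families]\label{prop:scale}
Let $d=1$ and $g(x;\omega)=L'(x)+\sqrt{G(x)}\,\omega$, where $\omega$ has mean
zero and variance one. Along any route,
\[
\kappa=-\frac14\int_{-\infty}^\infty
\cL(x_t,\dot x_t)\,\frac d{dt}\log G(x_t)\,dt .
\]
So $\kappa<0$ if $G$ strictly increases along the route, and $\kappa>0$ if it
strictly decreases.
\end{proposition}

\begin{proof}
Put $s=\sqrt G$, $y=ps$ and $k(y)=\log\E e^{-y\omega}$. Zero energy means
$L'/s=k(y)/y$. Hence $\dot x=s\,\ell(y)$, where $\ell(y)=k'(y)-k(y)/y$. Then
\[
\dot x\,dp=\ell(y)\,dy-p\dot x\,d\log s .
\]
The first term integrates to zero, since $y\to0$ at both ends of the route.
Finally $p\dot x=\cL>0$.
\end{proof}

\begin{remark}[A dataset with two points]\label{rem:example}
Let $L$ be a double well on $\R$ as in Section~\ref{sec:setup}, with
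$\ts_1<\ts_2$. Take $\omega=\pm1$ with equal probabilities. Let $\sqrt G$ be
bounded with bounded derivatives, exceed $\sup|L'|+1$, and strictly increase on
$[\ts_1,\ts_2]$. All our assumptions hold, and $\kappa_{12}<0<\kappa_{21}$. At
fixed temperature and as $\tau\downarrow0$, passing from single samples to
batches of size $b$ multiplies the mean number of samples needed to leave
$\ts_1$ by $e^{(b-1)|\kappa_{12}|}$. It multiplies the long-run odds of $\ts_1$
against $\ts_2$ by $e^{(b-1)(\kappa_{21}-\kappa_{12})}$. No model that depends
on $(\eta,b)$ only through $\eta/b$ can reproduce these ratios.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Summary of Contributions}

Theorem~\ref{thm:main} gives exact asymptotics for the metastable behavior of
the SGD recursion. The Lyapunov covariance of the local theory enters as the
initial value of the amplitude $\rho$. Away from the minimum, the design acts
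through the whole moment generating function of the mini-batch gradient.

\subsection{Operational Implications for Sampling-Budget Design}

With independent samples, the mean budget for leaving $\ts_i$ is
$b\,\E\sigma\sim1/(\tau\Gamma_i^{(b)}(b\tau))$. Holding $\eta/b$ fixed
preserves its exponent. With a single optimal route, the budget itself still
changes by the factor $e^{-(b-1)\kappa}$, and this factor persists as the step
size tends to zero. In Remark~\ref{rem:example}, larger batches favor the
minimum with the smaller gradient noise.

\subsection{Limitations and Future Work}

Dimension and batch size are fixed, and we give no explicit threshold on
$\eta$. Assumption~\ref{a:smooth} excludes unbounded gradients.
Assumptions~\ref{a:spread} and~\ref{a:land} exclude interpolating models and
manifolds of minima. We do not treat optimal paths that pass through other
kinds of saddles, and we do not claim that directness is generic. Designs that
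correlate successive batches, such as random reshuffling, would require a
different Hamiltonian.

\appendix
\section{Technical Lemmas}\label{app}

Let $\cN$ be a fixed neighborhood of the set of all local minima, and let
$T_\cN$ be its hitting time.

\begin{lemma}[Time to reach a minimum]\label{lem:hit}
$\E_xT_\cN\le C(1+\|x\|)\,\eta^{-2}$ for all $x$.
\end{lemma}

\begin{proof}
At each critical point $z$ that is not a minimum, choose a unit eigenvector
$e_z$ of $\nabla^2L(z)$ with negative eigenvalue. Let $\xi:\R\to[0,1]$ be
smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put
\[
\Psi(x)=L(x)-A\sum_z\xi\Bigl(\frac1R\log\frac1{\|x-z\|}\Bigr)\ip{e_z}{x-z}^2 .
\]
Choose $A$ so large that $\Tr(G\nabla^2\Psi)<0$ at each $z$. Where the term of
$z$ is nonzero,
\[
\ip{\nabla L}{\nabla\Psi}\ge\|\nabla L\|^2-CA(e^{-R}+R^{-1})\|x-z\|^2 .
\]
For large $R$ we thus have $\ip{\nabla L}{\nabla\Psi}\ge\frac12\|\nabla L\|^2$
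everywhere. Hence
\[
P\Psi-\Psi\le-\tfrac\eta2\|\nabla L\|^2
+\tfrac{\eta^2}2\E[g^\top\nabla^2\Psi\,g]+O(\eta^3)\le-c\eta^2
\qquad\text{off }\cN .
\]
Indeed, the second term is negative near each $z$, and the first dominates
elsewhere. Since $\Psi$ is Lipschitz and bounded below, optional stopping gives
the claim.
\end{proof}

\begin{lemma}[Exponential bound]\label{lem:exp}
Let $\varphi$ be a subsolution, $E$ a compact set and $\varepsilon>0$. For
small $\eta$, all $x\in E$ and all stopping times $\varsigma\le T_\cN$,
\[
\E_x\bigl[e^{\varphi(\theta_\varsigma)/\eta};\theta_\varsigma\in E\bigr]
\le e^{(\varphi(x)+\varepsilon)/\eta}.
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon'>0$. Let $\hat\varphi=(1-\alpha)\varphi_\varrho+\alpha c_0L$,
where $\varphi_\varrho$ is a mollification of $\varphi$ at scale $\varrho$. Its
Lipschitz constant is bounded independently of $\alpha$ and $\varrho$. Choose
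disjoint balls $O_z$ around the critical points on which $\hat\varphi$
oscillates by at most $\varepsilon'$, with those around minima inside $\cN$. By
convexity and \eqref{eq:climb},
\[
\cH(x,\nabla\hat\varphi)\le C\varrho-\alpha c_1\|\nabla L\|^2.
\]
Choose $\alpha$ and then $\varrho$ so small that
$|\hat\varphi-\varphi|\le\varepsilon'$ on $E$ and the right side is at most
$-c$ off the balls. For $Q=e^{\hat\varphi/\eta}$ we have
$PQ/Q=1+\cH(x,\nabla\hat\varphi)+O(\eta)$. So $PQ\le Q$ off the balls, and
$PQ\le CQ$ everywhere.

For a set $\mathcal Z$ of critical points that are not minima, let
$\Theta(\mathcal Z)$ be the supremum of $\E_xQ(\theta_\varsigma)/Q(x)$. Here
$x$ is arbitrary, and $\varsigma\le T_\cN$ ranges over stopping times strictly
before which only balls indexed by $\mathcal Z$ are visited. Then
$\Theta(\emptyset)\le1$. In general, Dynkin's formula and Fatou's lemma give
\[
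\E_xQ(\theta_\varsigma)\le Q(x)+C\sum_{z\in\mathcal Z}
\E_x\sum_{k<\varsigma}Q(\theta_k)\one_{\{\theta_k\in O_z\}}.
\]
After the first visit $T_z$ to $O_z$, the expected number of visits before
$T_\cN$ is at most $C\eta^{-2}$, by Lemma~\ref{lem:hit}. The time
$\varsigma\wedge T_z$ is admissible for $\mathcal Z\setminus\{z\}$. Therefore
\[
\Theta(\mathcal Z)\le1+C\eta^{-2}e^{\varepsilon'/\eta}
\sum_{z\in\mathcal Z}\Theta(\mathcal Z\setminus\{z\}).
\]
By induction $\Theta(\mathcal Z)\le e^{2|\mathcal Z|\varepsilon'/\eta}$. Take
$\varepsilon'$ small.
\end{proof}

\begin{lemma}[Occupation]\label{lem:occ}
Fix $s\in(0,s_0]$. For $\theta_0\in\cC_i$ and $k\le\infty$,
\[
\sum_{l<k}\PP\bigl(\sigma>l,\ V_i(\theta_l)>s\bigr)
\le C\eta^{-2}+e^{-s/(2\eta)}\,\E(k\wedge\sigma).
\]
Moreover $\E\sigma\ge e^{s_0/(2\eta)}$.
\end{lemma}

\begin{proof}
Let $\cN$ be the union of $\{V_i\le s/4\}$ and the other cores. Cut the path at
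its visits to $\cN$. The initial piece has mean length at most $C\eta^{-2}$. By
Lemma~\ref{lem:exp} with $\varphi=V_i$, applied after one step, a piece that
starts in $\{V_i\le s/4\}$ reaches $\{V_i>s\}$ with probability at most
$e^{-2s/(3\eta)}$. Its remaining mean length is then at most $C\eta^{-2}$, by
Lemma~\ref{lem:hit}. At most $k\wedge\sigma$ such pieces start before time
$k\wedge\sigma$, which proves the first claim.

For the second, take $s=s_0$, so that $\theta_0\in\{V_i\le s_0/4\}$. If
$\E\sigma<\infty$, some piece must reach $\{V_i>s_0\}$. Hence
$1\le e^{-2s_0/(3\eta)}\E\sigma$.
\end{proof}

\end{document}
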